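\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PN}{\widehat{P}_N}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qbb}{\mathbb{Q}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Edges, Vertices, Facets:\\
The Prior-Free Error of Exchangeable Prediction\\
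under Moment Constraints on a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condition a de Finetti mixture on a finite alphabet so that its empirical
moments at horizon $N$ satisfy the constraints of a polytope $E$ to within
$\varepsilon$. Polson and Zantedeschi approximate the law of $m$ coordinates by a
mixture of $I$-projections, with constants that depend on each component of the
prior. We determine the order of the largest error over all priors on the open
simplex. The constraints are assumed nonredundant and strictly feasible,
$C_1/N\le\varepsilon\le\varepsilon_0$, and all constants depend on the constraints
alone. If some edge of $E$ has an irrational direction, the worst-case error stays
bounded away from zero, even for $m=1$. Otherwise it has order
$\min\{1,m^a\varepsilon+(m/N)^b\}$ for every $m\le N$. Here $a=1$ if widening the
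window gives some vertex mass on a new letter, and $a=1/2$ if not; $b=1/2$ if an
inequality is present, and $b=1$ if not. A six-sided die exhibits all five
regimes. The upper bound rests on a proximity theorem. Under rational equality
constraints, the conditional mean of the counts lies within a bounded distance of
the counts fitted by $I$-projection, whatever the baseline, target and horizon.
The bound is polynomial in the alphabet size and linear in the largest circuit
entry, and the linear dependence is necessary.
\end{abstract}

\noindent\textbf{Keywords:} Exchangeability; Gibbs conditioning; $I$-projection;
Lower bounds; Proximity theorems.

\section{Introduction}
\label{sec:intro}

The Gibbs conditioning principle is a statement about one sampling law. An
exchangeable model contains a whole family of sampling laws, and conditioning on
a moment event changes their weights as the horizon grows. A finite-horizon
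guarantee that makes no reference to the prior must therefore hold for all
sampling laws at once. This paper determines when such a guarantee exists and how
strong it can be. The answer can be read from the edges, vertices and facets of
the constraint set and its windows.

\subsection{The prior-free error}
\label{sec:experiment}

We use the constrained-horizon experiment of Polson and Zantedeschi \cite{pz}.
Let $\X=\{1,\dots,k\}$, let $\Delta$ be its probability simplex, and write
$\ip{g}{Q}=\sum_xg(x)Q(x)$. Functions $g_1,\dots,g_r:\X\to\Real$ and thresholds
$\alpha_j$ define the windows
\begin{equation}
\label{eq:window}
E_\varepsilon=\big\{Q\in\Delta:\
|\ip{g_j}{Q}-\alpha_j|\le\varepsilon\ \ (j\le r_0),\quad
\ip{g_j}{Q}\ge\alpha_j-\varepsilon\ \ (r_0<j\le r)\big\}
\end{equation}
and the constraint set $E=E_0$. Draw a strictly positive baseline $\mu$ from a
prior $\Pi$, draw $X_1,\dots,X_N$ independently from $\mu$, and condition on the
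empirical measure $\PN$ lying in $E_\varepsilon$. Denote the resulting law by
$\Qbb_N$, its $\mu$-marginal by $\Pi_{N,E}$, and its version given $\mu$ by
$\Qbb_{N,\mu}$.

With $T_E(\mu)=\argmin_{Q\in E}\KL{Q}{\mu}$, the \emph{prior-free error} is
\begin{equation}
\label{eq:risk}
\begin{aligned}
R_{N,m}(\varepsilon)
&=\sup_{\Pi}\Big\lVert\Qbb_N(X_{1:m}\in\cdot)
-\int T_E(\mu)^{\otimes m}\,\Pi_{N,E}(d\mu)\Big\rVert_{\mathrm{TV}}\\
&=\sup_{\mu>0}\TV{\Qbb_{N,\mu}(X_{1:m}\in\cdot)-T_E(\mu)^{\otimes m}}.
\end{aligned}
\end{equation}
Total variation is half the $\ell_1$ distance. The two suprema agree because it
is convex and point masses are priors. By exchangeability, any $m$ coordinates of
the horizon may replace the first $m$.

For a fixed regular baseline, the master inequality of \cite{pz} bounds the
distance in the second line of \eqref{eq:risk} by
\begin{equation}
\label{eq:old}
O\big(m\varepsilon+m\sqrt{(\log N)/N}+m^2/N\big).
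\end{equation}
To integrate over the prior, that paper assumes posterior-averaged convergence,
or uniform constants on a compact set of baselines. The quantity $R_{N,m}$
measures what can be said when neither is assumed.

\subsection{Five constraints on a die}

\begin{example}
\label{ex:die}
Take $k=6$ and constrain the mean score. Theorem~\ref{thm:master} gives the
following orders.
\begin{center}
\begin{tabular}{lll}
\hline
Scores & Constraint & Order of $R_{N,m}(\varepsilon)$, capped at $1$\\
\hline
$1,\dots,6$ & mean $=4.5$ & $\sqrt m\,\varepsilon+m/N$\\
$1,\dots,6$ & mean $=4$ & $m\varepsilon+m/N$\\
$1,\dots,6$ & mean $\ge4.5$ & $\sqrt m\,\varepsilon+\sqrt{m/N}$\\
$1,\dots,6$ & mean $\ge4$ & $m\varepsilon+\sqrt{m/N}$\\
$1,\dots,5,\sqrt{37}$ & mean $=4.5$ & $1$\\
\hline
\end{tabular}
\end{center}
With $\varepsilon=N^{-1/2}$, the error in the first row vanishes exactly when
$m=o(N)$. Moving the target to $4$ reduces the range to $m=o(\sqrt N)$. In the
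last row it does not vanish even for a single throw.
\end{example}

\subsection{Scope}

The alphabet and the constraints are fixed, while $N$, $m$, $\varepsilon$ and the
prior vary. The lower bounds concern the supremum in \eqref{eq:risk}. Most of the
baselines that witness them depend on $N$ and approach the boundary of the
simplex. They therefore do not contradict \eqref{eq:old}, which holds the
baseline fixed.

\subsection{Prior art and contribution}

Convergence of a conditioned block to the product of an $I$-projection is due to
van Campenhout and Cover \cite{vcc} and Csisz\'ar \cite{cs84}. Growing blocks
under a fixed baseline are treated by Dembo and Zeitouni \cite{dz} and Gr\"unwald
\cite{gr}. Diaconis and Freedman \cite{df88} obtain the rate $m/N$ for exact
sums, uniformly in the sum, within a smooth exponential family with uniformly
bounded standardized fourth moments. Those hypotheses fail on a finite alphabet.
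The bound \eqref{eq:old} reappears, for a fixed reference law, in \cite{pz2}. The
effect of the window width on the admissible block size is studied for regular
constraints in a quantum sampling model in \cite{quantum}.

Counts conditioned on linear equations follow an $A$-hypergeometric law. Takayama,
Kuriki and Takemura \cite{tkt} show that its mean is asymptotically equivalent to
the fit produced by iterative scaling. They also observe that this mean is
confined to the convex hull of the feasible integer points, and the lower bound in
Theorem~\ref{thm:prox} exploits the same obstruction. In integer programming,
proximity theorems bound the distance between integer and continuous optima
\cite{cgst,gsk,hs}. We borrow their use of conformal decompositions.

The main result, Theorem~\ref{thm:master}, gives matching upper and lower bounds
for \eqref{eq:risk}, jointly in $N$, $m$ and $\varepsilon$, for every
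nonredundant and strictly feasible system of constraints. We know of no earlier
characterization of when Gibbs conditioning is uniform over baselines. When it is
uniform, the theorem improves \eqref{eq:old} while removing all dependence on the
baseline. The main new tool is Theorem~\ref{thm:prox}, a proximity theorem for the
conditional mean. The counts can fluctuate by order $\sqrt N$, so neither
concentration nor proximity of the mode gives a bounded error for the mean.

Section~\ref{sec:background} collects the ingredients.
Section~\ref{sec:master} states the results and assembles the upper bound, and
Section~\ref{sec:lower} proves the lower bounds.
Sections~\ref{sec:examples} and~\ref{sec:discussion} contain examples and
discussion. The estimates behind the upper bound are proved in
Appendix~\ref{app:proofs}.

\section{Types, projections and circuits}
\label{sec:background}

\subsection{Types and their shifts}

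A \emph{type} is a law $n/N\in\Delta$ with $n\in\Z^k$. Given the type, a block is
a sample without replacement, and \cite[Theorem~4]{df80} gives
\begin{equation}
\label{eq:urn}
\TV{\Pr(X_{1:m}\in\cdot\mid\PN=Q)-Q^{\otimes m}}\le km/N .
\end{equation}

Let $p$ be the law of $n=N\PN$ under $\mu$, conditioned on some set of admissible
types. Then $p(n)\propto\prod_x\mu_x^{n_x}/n_x!$ on that set and $p=0$ elsewhere.
For $u\in\Z^k$ with $\sum_xu_x=0$, put $\rho_u(n)=p(n-u)/p(n)$. Summing over $n$,
and bounding each factor in the ratio of factorials, gives
\begin{equation}
\label{eq:shift}
\Ex\rho_u\le1,\qquad
\log\rho_u(n)\ge\sum_xu_x\log\frac{n_x+1-u_x}{\mu_x}
\quad\text{if $n$ and $n-u$ are admissible.}
\end{equation}
The right side is unchanged when $\mu$ is multiplied by a constant.

\subsection{\texorpdfstring{$I$}{I}-projections}
\label{sec:iproj}

For a nonempty polytope $F\subseteq\Delta$ and $\mu>0$, the projection
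$P=T_F(\mu)$ charges every letter charged by some member of $F$, and
\begin{equation}
\label{eq:opt}
\ip{\log(P/\mu)}{Q-P}\ge0,\qquad Q\in F,
\end{equation}
the sum running over $\supp P$ \cite{cs75}.

We shall use baselines $\mu_\lambda\propto\mu e^{-\lambda\xi}$, with a cost
$\xi\in\Real^k$, and let $\lambda\to\infty$ at fixed $N$. The conditioned type
then concentrates on the admissible types that minimize $\ip{\xi}{\cdot}$. Also,
\begin{equation}
\label{eq:tilt}
\KL{Q}{\mu_\lambda}=\KL{Q}{\mu}+\lambda\ip{\xi}{Q}+\text{constant},
\end{equation}
so every limit point of $T_F(\mu_\lambda)$ minimizes $\ip{\xi}{\cdot}$ on $F$.

\subsection{Conformal decompositions}

Write $u\sqsubseteq v$ if each $u_x$ lies between $0$ and $v_x$. A nonzero vector
of a subspace $K$ is \emph{elementary} if its support is minimal. Up to scaling
there are finitely many, at most one for each support. Every $v\in K$ is a sum of
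at most $\dim K$ elementary vectors $u\sqsubseteq v$ \cite{rock}. This is a
\emph{conformal decomposition} of $v$.

Call $K$ \emph{rational} if it is spanned by integer vectors. Intersections of
rational subspaces are rational, so the elementary vectors of a rational subspace
can be scaled to have coprime integer entries. These scaled vectors, with both
signs, are its \emph{circuits}. Let $h(K)$ be the largest absolute entry of a
circuit, with $h(\{0\})=1$.

\section{The prior-free master inequality}
\label{sec:master}

\subsection{Standing assumptions}

\begin{description}
\item[(A1)] \emph{Independent equalities.} We have $r\ge1$, and
$1,g_1,\dots,g_{r_0}$ are linearly independent.
\item[(A2)] \emph{Strict feasibility.} Some strictly positive $Q\in E$ satisfies
every inequality strictly.
\item[(A3)] \emph{No redundant inequality.} Deleting any one of the moment
inequalities enlarges $E$.
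\end{description}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on
$(g_j,\alpha_j)_{j\le r}$ and $r_0$, and may change from line to line.

\subsection{Facets, edges and vertices}
\label{sec:geometry}

\emph{Facets.} Put
\[
K_0=\Big\{v:\ \sum_xv_x=0,\ \ip{g_j}{v}=0\ (j\le r_0)\Big\},\qquad
K_j=\{v\in K_0:\ip{g_j}{v}=0\}\quad(j>r_0).
\]
By (A2), $K_0$ is the direction space of $E$. For $j>r_0$, join the point in (A2)
to a law that violates only inequality $j$. The segment meets
$\{\ip{g_j}{\cdot}=\alpha_j\}$ at a strictly positive law at which all other
inequalities are strict. Thus inequality $j$ defines a facet of $E$ with direction
space $K_j$.

\emph{Edges.} Call $E$ \emph{rational} if each of its edges is parallel to an
integer vector. This holds if and only if $K_0$ and all the $K_j$ are rational.
Indeed, the direction space of a face is spanned by its edges. Conversely, the
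direction of an edge is the intersection of $K_0$ with some of the $K_j$ and some
coordinate hyperplanes.

\emph{Vertices.} Each basic solution of the linear system defining
$E_\varepsilon$ is affine in $\varepsilon$, and so is each of its slacks. The
signs of the slacks are therefore constant for small $\varepsilon>0$. Hence there
is $\varepsilon_0>0$ such that, for $0<\varepsilon\le2\varepsilon_0$, the vertices
of $E_\varepsilon$ form a fixed finite list
\begin{equation}
\label{eq:vertices}
Q_i+\varepsilon v_i,\qquad Q_i\in E,
\end{equation}
each with a fixed set of active constraints. Call the window
\emph{support-stable} if $\supp v_i\subseteq\supp Q_i$ for every $i$.

\subsection{Proximity of the conditional mean}

\begin{theorem}[Mean proximity]
\label{thm:prox}
Let $K\subseteq\{v\in\Real^k:\sum_xv_x=0\}$ be a rational subspace and $h=h(K)$.
Let $F$ be the intersection of $\Delta$ with a translate of $K$, and suppose $F$
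contains a type. For an absolute constant $C$ and every $\mu>0$,
\begin{equation}
\label{eq:prox}
\big\lVert\Ex_\mu[N\PN\mid\PN\in F]-N\,T_F(\mu)\big\rVert_1\le Ck^5h .
\end{equation}
For every such $K$, the supremum of the left side over $N$, $F$ and $\mu$ is at
least $2(h-1)$.
\end{theorem}

The proof divides the admissible types into random cells. Short circuits move
within a cell, while long circuits move between cells. If the mean of a cell
differs from the fit by many copies of a circuit, then shifting along that circuit
increases probability. A shift within a cell can gain very little, and a shift
between cells can gain much only from cells of small mass.

\subsection{Slices and the master inequality}

We reduce the window to exact constraints by conditioning further on the observed
equality moments. The resulting \emph{slices} are the nonempty sets
\begin{equation}
\label{eq:slice}
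E'=\{Q\in E_\varepsilon:\ \ip{g_j}{Q}=\alpha_j'\ \ (j\le r_0)\}.
\end{equation}
If $r_0=0$, the only slice is $E_\varepsilon$ itself.

\begin{proposition}[Error within a slice]
\label{prop:slice}
Assume \textup{(A1)--(A3)} and let $E$ be rational. For every slice $E'$
containing a type, every $\mu>0$ and every $m\le N$,
\[
\TV{\Pr_\mu(X_{1:m}\in\cdot\mid\PN\in E')-T_{E'}(\mu)^{\otimes m}}\le
\begin{cases}
Cm/N,&r=r_0,\\
C\sqrt{m/N},&r>r_0.
\end{cases}
\]
In both cases
$\Ex_\mu\big[\lVert\PN-T_{E'}(\mu)\rVert_1^2\mid\PN\in E'\big]\le C/N$.
\end{proposition}

\begin{proposition}[Transfer from a slice]
\label{prop:transfer}
Assume \textup{(A1)--(A3)} and $\varepsilon\le\varepsilon_0$. For every slice $E'$
and every $\mu>0$, we have $\TV{T_E(\mu)-T_{E'}(\mu)}\le C\varepsilon$. If the
window is support-stable, then also
$\KL{T_E(\mu)}{T_{E'}(\mu)}\le C\varepsilon^2$.
\end{proposition}

\begin{theorem}[Order of the prior-free error]
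\label{thm:master}
Assume \textup{(A1)--(A3)}. There are positive constants $\varepsilon_0,C_1,c,C$,
depending only on the constraints, such that the following hold whenever
$1\le m\le N$ and $C_1/N\le\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[\textup{(i)}] If $E$ is not rational, then $R_{N,m}(\varepsilon)\ge c$.
\item[\textup{(ii)}] If $E$ is rational, then
\begin{equation}
\label{eq:master}
c\min\Big\{1,\ m^a\varepsilon+\Big(\frac mN\Big)^b\Big\}
\le R_{N,m}(\varepsilon)\le
C\min\Big\{1,\ m^a\varepsilon+\Big(\frac mN\Big)^b\Big\},
\end{equation}
where
\[
a=\begin{cases}1/2&\text{if the window is support-stable},\\
1&\text{otherwise},\end{cases}
\qquad
b=\begin{cases}1&\text{if }r=r_0,\\ 1/2&\text{if }r>r_0.\end{cases}
\]
\end{enumerate}
Part \textup{(i)} and the upper bound in \textup{(ii)} hold for every
$\varepsilon\in[0,\varepsilon_0]$ for which $E_\varepsilon$ contains a type.
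\end{theorem}

\begin{proof}[Proof of the upper bound]
The law $\Qbb_{N,\mu}$ is a mixture of the laws conditioned on slices. On each
slice, Proposition~\ref{prop:slice} places the block law within $C(m/N)^b$ of
$T_{E'}(\mu)^{\otimes m}$. By Proposition~\ref{prop:transfer} and subadditivity,
this product is within $Cm\varepsilon$ of $T_E(\mu)^{\otimes m}$. In the
support-stable case, Pinsker's inequality for the products improves the last
bound to $C\sqrt m\,\varepsilon$. Average over slices.
\end{proof}

The theorem also decides when the projected de Finetti limit of \cite{pz} holds
for priors that may change with the horizon.

\begin{corollary}[Projected limit for arbitrary priors]
\label{cor:limit}
Assume \textup{(A1)--(A3)}, and let $\varepsilon_N\to0$ with $E_{\varepsilon_N}$
containing a type for all large $N$. Then $E$ is rational if and only if the
following holds for every sequence of priors on the open simplex: whenever
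$(T_E)_\#\Pi_{N,E}\Rightarrow\widetilde\Pi$, the law of $X_{1:m}$ under $\Qbb_N$
converges to $\int Q^{\otimes m}\,\widetilde\Pi(dQ)$ for each fixed $m$.
\end{corollary}

\begin{proof}
If $E$ is rational, use $R_{N,m}(\varepsilon_N)\to0$ and the continuity of
$Q\mapsto Q^{\otimes m}$. Otherwise, Section~\ref{sec:edge} constructs two
sequences of point-mass priors, each with a projection that does not depend on
$N$. At every large $N$ one of them has error at least a fixed $c>0$ for $m=1$,
so one of them has this error infinitely often.
\end{proof}

\section{The lower bounds}
\label{sec:lower}

\subsection{An irrational edge}
\label{sec:edge}

Suppose $E$ is not rational. Then one of the spaces $K_0,K_j$ is not rational.
Call it $K$, and let $F$ be the corresponding face, which is $E$ or a facet. The
integer vectors in $K$ span a proper subspace of $K$. Choose $f\in\Real^k$
orthogonal to that subspace but not to $K$. Then $F$ contains strictly positive
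laws $P_1,P_2$ with $\ip{f}{P_1}\ne\ip{f}{P_2}$.

Let $\xi=\sum_{i\le r_0}\theta_ig_i$ if $K=K_0$, and add a term $\theta_jg_j$ with
$\theta_j>0$ if $K=K_j$. For each integer vector $u\notin K$ with zero sum, the
equation $\ip{\xi}{u}=0$ defines a proper hyperplane of coefficients $\theta$.
Choose $\theta$ outside these countably many hyperplanes. Two types of equal cost
then differ by $u/N$ for an integer vector $u\in K$, and so they give $f$ the same
mean.

Take $\mu_{i,\lambda}\propto P_ie^{-\lambda\xi}$ for $i=1,2$. Every point of $F$
minimizes $\ip{\xi}{\cdot}$ on $E$, so \eqref{eq:tilt} gives
$T_E(\mu_{i,\lambda})=P_i$ for all $\lambda\ge0$. As $\lambda\to\infty$, both
conditioned type laws concentrate on the cheapest types in $E_\varepsilon$. The
two conditional expectations of $f(X_1)$ therefore have the same limit. That limit
differs from one of the numbers $\ip{f}{P_i}$ by at least
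$|\ip{f}{P_1-P_2}|/2$. Hence
\[
R_{N,m}(\varepsilon)\ge R_{N,1}(\varepsilon)
\ge\frac{|\ip{f}{P_1-P_2}|}{4\lVert f\rVert_\infty},
\]
which proves Theorem~\ref{thm:master}(i).

\subsection{A moving vertex}
\label{sec:vertex}

We first record that an error in the composition of an urn cannot cancel the
effect of sampling without replacement. For equal compositions, related bounds
are due to Ehm \cite{ehm}.

\begin{lemma}
\label{lem:hyper}
Let $S$ count the successes in $m$ draws without replacement from $Nq$ successes
and $N(1-q)$ failures, and let $S'$ be binomial with parameters $m$ and $q'$.
Suppose $q(1-q)\ge c_0>0$ and $\delta=|q-q'|\ge1/N$. The laws of $S$ and $S'$ are
at distance at least $c\min\{1,\sqrt m\,\delta+m/N\}$ in total variation, where
$c$ depends only on $c_0$.
\end{lemma}

\begin{proof}
The variable $S$ has the law of a sum of $m$ independent Bernoulli variables
\cite{vm}, with parameters $q_1,\dots,q_m\in[0,1]$, say. Matching mean and
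variance gives
\[
\sum_lq_l=mq,\qquad s^2:=\sum_l(q_l-q)^2=mq(1-q)\frac{m-1}{N-1}.
\]
For small $\theta>0$, let $f(t)=\log\{1+t(e^{i\theta}-1)\}$. Uniformly on $[0,1]$,
$f'=i\theta(1+O(\theta))$ and $f''=\theta^2(1+O(\theta))$. Expanding about $q$,
\[
\Lambda:=\sum_lf(q_l)-mf(q')
=i\theta m(q-q')(1+O(\theta))+\tfrac12\theta^2s^2(1+O(\theta)).
\]
Take $\theta=\theta_0/\max\{\sqrt m,m\delta\}$ with $\theta_0$ a small absolute
constant. One leading term is imaginary and the other is real, so
\[
\tfrac12\big(\theta m\delta+\tfrac12\theta^2s^2\big)\le|\Lambda|\le\tfrac12 .
\]
Also $|\Ex e^{i\theta S'}|\ge1/2$. The characteristic functions of $S$ and $S'$
have ratio $e^\Lambda$, so they differ by at least $|\Lambda|/4$. Finally
$\theta m\delta=\theta_0\min\{1,\sqrt m\,\delta\}\ge\theta_0/N$, and
$\theta^2s^2\ge c_0\theta_0^2(m-1)/N$ when $\sqrt m\,\delta\le1$.
\end{proof}

Fix a vertex $Q+\varepsilon v$ from \eqref{eq:vertices}, and let $\mathcal C$ be
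the tangent cone of $E_\varepsilon$ there. This cone is pointed and does not
depend on $\varepsilon$. By (A2) it has full dimension in the hyperplane of
vectors with zero sum. The inactive constraints have slack at least
$c\varepsilon$, so $E_\varepsilon$ agrees with $Q+\varepsilon v+\mathcal C$ within
distance $c\varepsilon$ of the vertex. If $C_1$ is large, $E_\varepsilon$
therefore contains a relative $\ell_1$ ball of radius $k/N$ within distance $C/N$
of the vertex. This ball contains a type.

Choose a cost $\xi$ with rationally independent coordinates such that
$\ip{\xi}{u}\ge c\lVert u\rVert_1$ on $\mathcal C$. There is a unique cheapest
type $\widehat Q$ in $E_\varepsilon$. Comparing it with the type just found gives
\begin{equation}
\label{eq:near}
\lVert\widehat Q-Q-\varepsilon v\rVert_1\le C/N .
\end{equation}
Letting $\varepsilon\downarrow0$ in $E\subseteq Q+\varepsilon v+\mathcal C$ shows
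that $Q$ is the unique cheapest point of $E$. Now use the baselines
$\mu_\lambda\propto e^{-\lambda\xi}$. By Section~\ref{sec:iproj},
$R_{N,m}(\varepsilon)$ is at least the distance between $Q^{\otimes m}$ and the
law of $m$ draws without replacement from the urn $N\widehat Q$.

If the window is not support-stable, choose the vertex and a letter $x$ with
$Q(x)=0<v(x)$. By \eqref{eq:near}, $\widehat Q(x)\ge c\varepsilon$. The urn sample
contains $x$ with probability at least $1-(1-c\varepsilon)^m$, whereas a sample
from $Q$ never does. Thus $R_{N,m}(\varepsilon)\ge c\min\{1,m\varepsilon\}$, and
$m\varepsilon\ge m/N$.

If the window is support-stable, choose the vertex and $x$ with $v(x)\ne0$. This
is possible because (A1)--(A3) imply $E_\varepsilon\ne E$. Since $v$ has zero sum
and $\supp v\subseteq\supp Q$, we have $0<Q(x)<1$. For $C_1$ large and
$\varepsilon_0$ small, \eqref{eq:near} lets us apply Lemma~\ref{lem:hyper} to the
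count of $x$, with $q=\widehat Q(x)$, $q'=Q(x)$ and $\delta\ge c\varepsilon$.

In both cases
\begin{equation}
\label{eq:vertexbound}
R_{N,m}(\varepsilon)\ge c\min\{1,\ m^a\varepsilon+m/N\}.
\end{equation}
This completes the proof of Theorem~\ref{thm:master} when $r=r_0$.

\subsection{A baseline on a facet}

Let $E$ be rational and $r>r_0$. It remains to prove
$R_{N,m}(\varepsilon)\ge c\sqrt{m/N}$. By \eqref{eq:vertexbound}, we may assume
$\varepsilon\le\eta N^{-1/2}$, where $\eta\le1$ is a small constant chosen below.
We may also take $N$ large, since $N\ge C_1/\varepsilon_0$.

Write $g=g_r$. Let $\mu$ be a strictly positive point of the facet
$\ip{g}{\cdot}=\alpha_r$ at which the other inequalities are strict. Then
$T_E(\mu)=\mu$. Put $d=\PN-\mu$ and take expectations under $\Qbb_{N,\mu}$.
Propositions~\ref{prop:slice} and~\ref{prop:transfer} give
$\Ex\lVert d\rVert_1^2\le C/N$. Hence the types with
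$\lVert d\rVert_1\le C/\sqrt N$ have probability at least $1/2$.

Fix an integer vector $w\in K_0$ with $\ip{g}{w}>0$. Adding
$\lceil\sqrt N\rceil w$ to the counts maps those types injectively to admissible
types. By \eqref{eq:shift}, with $N\mu$ in place of $\mu$, it reduces their
probabilities by at most a constant factor. Thus
$\ip{g}{d}\ge-\varepsilon+\ip{g}{w}/\sqrt N$ with probability at least $c$, where
$c$ does not depend on $\eta$. Since $\ip{g}{d}\ge-\varepsilon$ always, a small
enough $\eta$ gives $\Ex\ip{g}{d}\ge c/\sqrt N$.

Let $\phi(Q)=\sum_xQ(x)e^{i\theta_0g(x)/\sqrt m}$ for a small constant $\theta_0$.
Then $|\phi(\mu)|^m\ge1/2$, and
\[
m\log\frac{\phi(\PN)}{\phi(\mu)}
=i\theta_0\sqrt m\,\ip{g}{d}+O(\theta_0^2\lVert d\rVert_1).
\]
The real part is bounded, so exponentiating and taking expectations yields
\[
\frac{\Ex\,\phi(\PN)^m}{\phi(\mu)^m}-1
=i\theta_0\sqrt m\,\Ex\ip{g}{d}+O\big(\theta_0^2(N^{-1/2}+m/N)\big).
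\]
For small $\theta_0$ the right side has modulus at least $c\sqrt{m/N}$. Now
$\phi(Q)^m$ is the expectation under $Q^{\otimes m}$ of a function of modulus one.
So the mixture $\Ex\,\PN^{\otimes m}$ is at distance at least $c\sqrt{m/N}$ from
$\mu^{\otimes m}$. By \eqref{eq:urn} and then \eqref{eq:vertexbound},
\[
c\sqrt{m/N}\le R_{N,m}(\varepsilon)+km/N\le C\,R_{N,m}(\varepsilon).
\]
This completes the proof of Theorem~\ref{thm:master}.\qed

\section{Examples}
\label{sec:examples}

\subsection{The die}

In the first four rows of Example~\ref{ex:die} the scores are integers, so $E$ is
rational. With target $4.5$, each vertex of a small window is either a fixed point
mass or a two-point law whose weights stay away from zero. The window is therefore
support-stable. With target $4$, the law
$(1-\varepsilon)\delta_4+\varepsilon\delta_3$ is a vertex for both the equality
and the inequality, and stability fails. In the last row, every integer vector in
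$K_0$ has sixth coordinate zero, so these vectors do not span $K_0$.

\subsection{Tables with given margins}

Let $\X$ be the cells of an $I\times J$ table, and fix its row and column sums.
The circuits are alternating cycles with entries $0$ and $\pm1$, so $h=1$. The
conditioned table has the noncentral hypergeometric law, and $N\,T_F(\mu)$ is the
table obtained by iterative proportional fitting. Theorem~\ref{thm:prox} places
the conditional mean within $C(IJ)^5$ of the fitted table in $\ell_1$, whatever
the margins and the odds ratios.

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:master} marks how far the master inequality can be improved when
nothing is assumed about the prior on the open simplex. The edges of $E$ decide
whether the error vanishes at all. The motion of the vertices sets the cost of the
window, and the presence of an inequality facet sets the cost of the finite
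horizon.

Three limitations remain. We do not claim that the factor $k^5$ in
Theorem~\ref{thm:prox} is sharp. The lower bound in \eqref{eq:master} is proved
only for $\varepsilon\ge C_1/N$. Finally, a fixed prior may do better than the
worst case, and we have not determined the rate for each individual prior.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:prox}}

In this proof $C$ is absolute. Put $y=N\,T_F(\mu)$. No member of $F$ charges a
letter with $y_x=0$, so we delete those letters. The circuits of the resulting
subspace are circuits of $K$. We may thus assume $y>0$, and also $K\ne\{0\}$,
since otherwise $F$ is a point. By \eqref{eq:opt}, $\log(y/\mu)$ is orthogonal to
$K$. Hence, for $u\in K\cap\Z^k$ and $\nu_x=n_x+1$, \eqref{eq:shift} reads
\begin{equation}
\label{eq:shifty}
\log\rho_u(n)\ge\sum_xu_x\log\frac{\nu_x-u_x}{y_x}
\qquad\text{if }\nu_x>u_x\text{ for all }x.
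\end{equation}

\emph{Step 1: random cells.} Let $\tau(s)=s-1$ on $[1,2]$, $\tau(s)=2-s/2$ on
$[2,4]$, and $\tau=0$ elsewhere. This function is $1$-Lipschitz, and
$\sum_{l\in\Z}\tau(s/2^l)=1$ for $s>0$. Given $n$, draw a vector $M$ of integer
powers of two with probability
\[
\chi_M(n)=\prod_x\tau(\nu_x/M_x).
\]
Then $M_x<\nu_x<4M_x$. Put $\lVert v\rVert_M^2=\sum_xv_x^2/M_x$, and note that
\begin{equation}
\label{eq:int}
|u_x|\le u_x^2\le\lVert u\rVert_M^2\,M_x\qquad(u\in\Z^k).
\end{equation}
Call a circuit $w$ \emph{short} if $\lVert w\rVert_M^2\le1/(16k^3)$, and let $W_M$
be the span of the short circuits. A \emph{cell} is a value of the pair
$(M,\,n+W_M)$. Let $\G$ be the $\sigma$-field generated by the cell, and set
\[
z=\Ex[n\mid\G],\qquad V=\Ex\big[\lVert n-z\rVert_M^2\mid\G\big].
\]

\emph{Step 2: $\Ex V\le Ck^3$.} Put $s_x(n)=\log(\nu_x/y_x)$ and
\[
\sigma=\sigma(n,M)=\max\{\ip{v}{s(n)}:v\in W_M,\ \lVert v\rVert_M\le1\}.
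\]
For each $M$, fix a basis $(f_l)$ of $W_M$ that is orthonormal for
$\lVert\cdot\rVert_M$. Expand $f_l/2$ in a basis of short circuits and round the
coefficients. This gives an integer vector $u_l\in W_M$ with
$\lVert u_l-f_l/2\rVert_M\le1/(8\sqrt k)$. Let $U_M=\{\pm u_l\}$. This set has at
most $2k$ elements, each with $\lVert u\rVert_M^2\le1/2$. If $W_M\ne\{0\}$, some
$l$ has $|\ip{f_l}{s(n)}|\ge\sigma/\sqrt k$, so some $u\in U_M$ has
$\ip{u}{s(n)}\ge\sigma/(4\sqrt k)$.

For $u\in U_M$, \eqref{eq:int} gives $|u_x|\le M_x/2<\nu_x/2$. So
\eqref{eq:shifty} yields
\[
\log\rho_u(n)\ge\ip{u}{s(n)}-2\lVert u\rVert_M^2\ge\ip{u}{s(n)}-1 .
\]
Consequently
\[
\Ex\,e^{\sigma/(4\sqrt k)}
\le1+e\sum_M\sum_{u\in U_M}\sum_n\chi_M(n)\,p(n-u)\le1+2ek\,4^k .
\]
For the last inequality, put $n'=n-u$. A nonzero term has
$(n'_x+1)/M_x\in(1/2,9/2)$, which leaves at most four values of each $M_x$ for a
given $n'$. Markov's inequality now gives $\Ex\sigma^2\le Ck^3$.

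If $n$ and $n'$ occur in the same cell, then $n-n'\in W_M$. Since $\log$ has
derivative at least $1/(4M_x)$ on $(M_x,4M_x)$,
\[
\tfrac14\lVert n-n'\rVert_M^2\le\ip{n-n'}{s(n)-s(n')}
\le\{\sigma(n,M)+\sigma(n',M)\}\lVert n-n'\rVert_M .
\]
Taking $n$ and $n'$ conditionally independent given $\G$ gives
$V\le32\,\Ex[\sigma^2\mid\G]$, which proves the claim.

\emph{Step 3: the gain from a shift.} For a circuit $w$, define the
$\G$-measurable variable $t_w=\max\{t\ge0:tw\sqsubseteq z-y\}$. We claim that for
every integer $j\ge1$,
\begin{equation}
\label{eq:gain}
\Ex[\rho_{jw}\mid\G]\ge
\exp\Big(\frac j8\min\{1,\ t_w\lVert w\rVert_M^2\}\Big)
\qquad\text{on }\{t_w\ge8j,\ t_w\ge32V\}.
\end{equation}
Work on this event. Write $t=t_w$, $a_x=tw_x^2/M_x$ and
$A_x=w_x\,\Ex[\log\{(\nu_x-jw_x)/y_x\}\mid\G]$.

Suppose $w_x>0$. Then $tw_x\le z_x-y_x<4M_x$, so $\nu_x-jw_x>M_x/2$ throughout the
cell. The conditional variance of $n_x$ is at most $M_xV$. Taylor's formula,
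followed by $\log s\ge1-1/s$, gives
\[
A_x\ge w_x\Big(\log\frac{z_x+1-jw_x}{y_x}-\frac{2V}{M_x}\Big)
\ge w_x\Big(\frac{7tw_x}{32M_x}-\frac{t}{16M_x}\Big)\ge\frac{a_x}8 .
\]
Suppose $w_x<0$. Then $y_x\ge z_x+t|w_x|$, and Jensen's inequality gives
\[
A_x\ge|w_x|\log\frac{z_x+t|w_x|}{z_x+1+j|w_x|}
\ge\frac{(t-j-1)w_x^2}{4M_x+t|w_x|}
\ge\frac34\cdot\frac{a_x}{4+a_x}\ge\frac{\min\{1,a_x\}}8 .
\]
Thus $\sum_xA_x\ge\frac18\min\{1,\sum_xa_x\}$. Now \eqref{eq:gain} follows from
\eqref{eq:shifty} and Jensen's inequality.

\emph{Step 4: $t_*=\max_wt_w$ has mean at most $Ck^3$.} Let $w_*$ attain the
maximum, and put $B=\max\{32V,16k^3\}$. By Step~2, the event $\{t_*\le B\}$
contributes at most $Ck^3$ to $\Ex t_*$. We split its complement in two.

First consider $\{t_*>B,\ t_*\lVert w_*\rVert_M^2\ge1\}$. There are at most
$2^{k+1}$ circuits, and each has $\Ex\rho_{jw}\le1$. By \eqref{eq:gain}, the
probability that this event occurs with $t_*\ge8j$ is at most $2^{k+1}e^{-j/8}$.
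It therefore contributes at most $Ck$.

Next consider a cell $(M,\Gamma)$ on which $t_*>B$ and
$t_*\lVert w_*\rVert_M^2<1$. Write $w=w_*$ and $\eta=\lVert w\rVert_M^2$. Then
$\eta<1/(16k^3)$, so $w$ is short and $\Gamma+w=\Gamma$. Let
$Z=\sum_{n\in\Gamma}p(n)\chi_M(n)$ be the probability of the cell. Applying
\eqref{eq:gain} with $j=1$ and shifting the summation variable,
\begin{equation}
\label{eq:flux}
1+\frac{t_*\eta}8\le\Ex[\rho_w\mid\G]
\le\frac1Z\sum_{n\in\Gamma}p(n)\,\chi_M(n+w).
\end{equation}
Let $I_x$ be the indicator of $\nu_x/M_x\in(1/2,9/2)$, and put
$\chi_M^+(n)=\prod_x\{\tau(\nu_x/M_x)+I_x/k\}$. By \eqref{eq:int} and the
Lipschitz property of $\tau$,
\[
\chi_M(n+w)\le\prod_x\{\tau(\nu_x/M_x)+\eta I_x\}\le\chi_M(n)+k\eta\,\chi_M^+(n).
\]
The second inequality holds because the product is convex in $\eta\in[0,1/k]$.
Substituting in \eqref{eq:flux} and cancelling $\eta$ gives $t_*\le8kZ^+/Z$, where
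$Z^+=\sum_{n\in\Gamma}p(n)\chi_M^+(n)$. These cells together contribute at most
\[
8k\sum_{M,\Gamma}Z^+=8k\sum_np(n)\sum_M\chi_M^+(n)\le8k(1+4/k)^k\le8e^4k .
\]

\emph{Step 5: conclusion.} A conformal decomposition of $z-y\in K$ has at most $k$
terms, each of $\ell_1$ norm at most $kh\,t_*$. Hence
\[
\lVert\Ex n-y\rVert_1\le\Ex\lVert z-y\rVert_1\le k^2h\,\Ex t_*\le Ck^5h .
\]

For the lower bound we may assume $h\ge2$. Choose a circuit $w$ and a letter $x_0$
with $w_{x_0}=-h$. Let $n^\circ$ equal $h-1$ at $x_0$, $h$ on the rest of
$\supp w$, and $0$ elsewhere. Put $N=\sum_xn^\circ_x$ and
$F=\Delta\cap(n^\circ/N+K)$. Let the cost $\xi$ equal $1$ at $x_0$, $0$ on the
rest of $\supp w$, and $h$ elsewhere.

The admissible count vectors supported in $\supp w$ have the form $n^\circ-jw$
with integer $j\ge0$, and all others cost at least $h$. So $n^\circ$, of cost
$h-1$, is the unique cheapest one. The real vector $n^\circ+(1-1/h)w$ is
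nonnegative and has cost zero. Under $\mu_\lambda\propto e^{-\lambda\xi}$ we
therefore have $\Ex n_{x_0}\to h-1$ and $y_{x_0}\to0$. As $\Ex n$ and $y$ have the
same sum, their $\ell_1$ distance is at least $2(h-1)-o(1)$.\qed

\subsection{Proof of Proposition~\ref{prop:slice}}

Write $P=T_{E'}(\mu)$ and restrict the alphabet to $\supp P$.

\emph{Concentration, and the case $r>r_0$.} Put $y=NP$. Consider the subspace of
vectors $(v,(\ip{g_j}{v})_{j>r_0})$ with $v\in K_0$. For an elementary vector of
this subspace, $v$ spans the intersection of $K_0$ with some of the $K_j$ and some
coordinate hyperplanes. So $v$ is a positive multiple of one of finitely many
integer vectors $w$, which depend only on the constraints.

For each admissible $n$, fix a conformal decomposition in this subspace and write
it as $n-y=\sum_wt_ww$, with $t_w\ge0$. Conformality implies that $y+sw$ and
$n-sw$ lie in $NE'$ for $0\le s\le t_w$. In particular, \eqref{eq:opt} gives
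$\ip{w}{\log(y/\mu)}\ge0$ whenever $t_w>0$.

Suppose $t_w\ge4j$ for an integer $j\ge1$. Then $n_x+1-jw_x$ is at least $y_x+j$
when $w_x>0$, and at most $y_x-j$ when $w_x<0$. By \eqref{eq:shift},
\[
\log\rho_{jw}(n)\ge j\sum_xw_x\log\frac{n_x+1-jw_x}{y_x}\ge\psi_w(j),
\qquad\psi_w(s)=\frac{s^2}{s+\min_{x\in\supp w}y_x}.
\]
Hence $\Pr(t_w\ge4j)\le e^{-\psi_w(j)}$. It follows that
$\psi_w(\lfloor t_w/4\rfloor)$ has mean at most one, and so
$\Ex\psi_w(t_w)\le C$.

For each $x$ with $n_x\ne y_x$, some $w$ with $w_x\ne0$ has $|n_x-y_x|\le Ct_w$.
Therefore
\[
\Ex\sum_x(\sqrt{n_x}-\sqrt{y_x})^2
\le\Ex\sum_x\frac{2(n_x-y_x)^2}{y_x+|n_x-y_x|}\le C\sum_w\Ex\psi_w(t_w)\le C .
\]
So the squared Hellinger distance between $\PN$ and $P$ has mean at most $C/N$.
This distance dominates squared total variation, which gives the last assertion of
the proposition. It is also subadditive over products, so
$\Ex\TV{\PN^{\otimes m}-P^{\otimes m}}\le C\sqrt{m/N}$. Adding \eqref{eq:urn}
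proves the bound for $r>r_0$.

\emph{The case $r=r_0$.} We may assume $m\le N/2$. We may also replace $\mu$ by
$P$, which does not change the conditioned law. For a history of length $i<m$ with
count vector $\ell$, put
\[
F_\ell=\{Q\in\Delta:(N-i)Q+\ell\in NE'\}.
\]
Let $P_\ell=T_{F_\ell}(P)$ if this set is nonempty, and $P_\ell=P$ otherwise. Let
$\Sbb$ be the law on $\X^m$ that draws each next letter from $P_\ell$.

Given a history of positive probability, the remaining letters are independent
draws from $P$ conditioned on their type lying in $F_\ell$. The law of the next
letter is the mean of that type. By Theorem~\ref{thm:prox} it is within $C/(N-i)$
of $P_\ell$. Coupling one step at a time places the conditioned block law within
$Cm/N$ of $\Sbb$.

It remains to compare $\Sbb$ with $P^{\otimes m}$, and expectations now refer to
$P^{\otimes m}$. Call a history \emph{good} if $\ell\le NP$ coordinatewise. By
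Markov's inequality, a history of length $m$ fails to be good with probability at
most $km/N$. Let $\Sbb'$ use $P_\ell$ after good histories and $P$ after the
others. The laws $\Sbb$ and $\Sbb'$ agree on good histories, so
\[
\TV{\Sbb-P^{\otimes m}}\le km/N+\TV{\Sbb'-P^{\otimes m}}.
\]
After a good history, $F_\ell$ contains $(NP-\ell)/(N-i)$. Bounding relative
entropy by the $\chi^2$ distance,
\[
e_i:=1-\sum_x\sqrt{P_\ell(x)P(x)}\le\tfrac12\KL{P_\ell}{P}
\le\frac12\sum_x\frac{(\ell_x-iP(x))^2}{(N-i)^2P(x)} .
\]
Put $e_i=0$ after other histories. Then $\Ex\sum_{i<m}e_i\le km^2/N^2$.

We finish with a stopping argument from the theory of Hellinger processes
\cite{kls}. Let $Y_i^2$ be the likelihood ratio of $\Sbb'$ to $P^{\otimes m}$ on
the first $i$ letters. Then $\Ex[Y_{i+1}\mid X_{1:i}]=Y_i(1-e_i)$. Let $T$ be the
first $i$ with $Y_i\ge2$, or $m$ if there is none. Since $\Ex Y_T^2=1$,
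\[
\Ex(Y_T-1)^2=2(1-\Ex Y_T)=2\,\Ex\sum_{i<T}Y_ie_i\le4km^2/N^2 .
\]
On every path, $(1-Y_m^2)_+\le2|Y_T-1|$. Hence
$\TV{\Sbb'-P^{\otimes m}}\le4\sqrt k\,m/N$.\qed

\subsection{Proof of Proposition~\ref{prop:transfer}}

Write $P=T_E(\mu)$ and $P'=T_{E'}(\mu)$. The first bound follows the exchange
argument used for sensitivity in integer programming \cite{cgst,gsk}.

Decompose $P-P'$ conformally in the subspace of vectors
$(v,(\ip{g_j}{v})_{j\le r})$ with $\sum_xv_x=0$. There are at most $k$ terms $tw$,
where $t>0$, $\lVert w\rVert_1=1$, and $w$ belongs to a fixed finite set. For each
term and $0<s<t$, strict convexity in each coordinate gives
\[
\KL{P-sw}{\mu}+\KL{P'+sw}{\mu}<\KL{P}{\mu}+\KL{P'}{\mu}.
\]
So $P-sw\in E$ and $P'+sw\in E'$ cannot both hold, however small $s$ is. Both
vectors lie in $\Delta$, and hence some index $j$ is of one of three kinds:
\begin{itemize}
\item $j\le r_0$ and $\ip{g_j}{w}\ne0$;
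\item $j>r_0$, $\ip{g_j}{w}>0$ and $\ip{g_j}{P}=\alpha_j$;
\item $j>r_0$, $\ip{g_j}{w}<0$ and $\ip{g_j}{P'}=\alpha_j-\varepsilon$.
\end{itemize}
In each case conformality gives
$0<t|\ip{g_j}{w}|\le|\ip{g_j}{P-P'}|\le\varepsilon$. The numbers $\ip{g_j}{w}$
take finitely many values, so $t\le C\varepsilon$. This proves the first bound.

Now let the window be support-stable and $\varepsilon>0$. Write $P'$ as a convex
combination of the vertices \eqref{eq:vertices}. This gives $P'=Q+\varepsilon v$
with
\[
Q\in E,\qquad Q+2\varepsilon v\in E_{2\varepsilon},\qquad
|v|\le CQ\le2CP'\ \text{ coordinatewise}.
\]
The midpoint of $P$ and $Q+2\varepsilon v$ is $P'+(P-Q)/2$, and it lies in $E'$.
It is strictly positive because $P$ is, by (A2). Hence $P'>0$, and \eqref{eq:opt}
gives $\ip{\log(P'/\mu)}{P-Q}\ge0$. Since also $\KL{P}{\mu}\le\KL{Q}{\mu}$,
\[
\begin{aligned}
\KL{P}{P'}&=\KL{P}{\mu}-\ip{\log(P'/\mu)}{P}\\
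&\le\KL{Q}{\mu}-\ip{\log(P'/\mu)}{Q}
=\KL{Q}{P'}\le\varepsilon^2\sum_x\frac{v_x^2}{P'(x)}\le C\varepsilon^2 .
\end{aligned}
\]
This proves the second bound.\qed

\begin{thebibliography}{99}

\bibitem{cgst} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Math. Programming} 34 (1986).

\bibitem{cs75} I.~Csisz\'ar. $I$-divergence geometry of probability distributions
and minimization problems. \emph{Ann. Probab.} 3 (1975).

\bibitem{cs84} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a
conditional limit theorem. \emph{Ann. Probab.} 12 (1984).

\bibitem{dz} A.~Dembo and O.~Zeitouni. Refinements of the Gibbs conditioning
principle. \emph{Probab. Theory Related Fields} 104 (1996).

\bibitem{df80} P.~Diaconis and D.~Freedman. Finite exchangeable sequences.
\emph{Ann. Probab.} 8 (1980).

\bibitem{df88} P.~Diaconis and D.~Freedman. Conditional limit theorems for
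exponential families and finite versions of de Finetti's theorem.
\emph{J. Theoret. Probab.} 1 (1988).

\bibitem{ehm} W.~Ehm. Binomial approximation to the Poisson binomial
distribution. \emph{Statist. Probab. Lett.} 11 (1991).

\bibitem{gsk} F.~Granot and J.~Skorin-Kapov. Some proximity and sensitivity
results in quadratic integer programming. \emph{Math. Programming} 47 (1990).

\bibitem{gr} P.~Gr\"unwald. Entropy concentration and the empirical coding game.
\emph{Statist. Neerlandica} 62 (2008).

\bibitem{hs} D.~S. Hochbaum and J.~G. Shanthikumar. Convex separable optimization
is not much harder than linear optimization. \emph{J. ACM} 37 (1990).

\bibitem{kls} Yu.~M. Kabanov, R.~Sh. Liptser and A.~N. Shiryaev. On the variation
distance for probability measures defined on a filtered space.
\emph{Probab. Theory Related Fields} 71 (1986).

\bibitem{pz} N.~G. Polson and D.~Zantedeschi. De Finetti + Sanov = Bayes:
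exchangeable prediction under moment constraints. arXiv:2509.13283.

\bibitem{pz2} N.~G. Polson and D.~Zantedeschi. Bayesian prediction under moment
conditioning. arXiv:2510.20742.

\bibitem{rock} R.~T. Rockafellar. The elementary vectors of a subspace of
$R^N$. In \emph{Combinatorial Mathematics and Its Applications}, University of
North Carolina Press, 1969.

\bibitem{tkt} N.~Takayama, S.~Kuriki and A.~Takemura. $A$-hypergeometric
distributions and Newton polytopes. arXiv:1510.02269.

\bibitem{vcc} J.~M. van Campenhout and T.~M. Cover. Maximum entropy and
conditional probability. \emph{IEEE Trans. Inform. Theory} 27 (1981).

\bibitem{vm} V.~A. Vatutin and V.~G. Mikhailov. Limit theorems for the number of
empty cells in an equiprobable scheme for group allocation of particles.
\emph{Theory Probab. Appl.} 27 (1982).

\bibitem{quantum} Conditional limit theorems for quantum samples under
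highest-weight tomography. Preprint, arXiv:2612.48249.

\end{thebibliography}

\end{document}
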